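# BEYOND THE LOGARITHM: HOW GEOMETRY SETS THE PRICE OF INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Is a logarithm the most that exact fitting can cost? In noiseless linear regression with Euclidean bounds on features and target, the best interpolating estimator is known to lose a factor $\Theta(\log n)$ against the best estimator. We study this ratio for other feature sets and other norm balls of targets. We construct a problem whose minimax risk is still $\Theta(1/n)$, but on which every interpolating estimator, whatever its output norm, has worst-case risk $\Omega\big((\log n)^{3/2}/(n\sqrt{\log\log n})\big)$. No problem has a ratio above $(\log n)^{2+o(1)}$. For Euclidean targets and any convex feature set with Kolmogorov widths $\omega_k$, we show that the minimax risk among interpolators is $\Theta\big(n^{-1}\max_{k\le n}\omega_k^2\log(1+k)\big)$. Every power $(\log n)^\alpha$ with $0\le\alpha<3/2$ therefore occurs as a price of interpolation.

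## 1 INTRODUCTION

When labels are noiseless, the target fits every training example, and it seems harmless to ask the same of an estimator. Anonymous (2026) showed that this requirement has a cost. With $\|x\|\le1$, $\|w^*\|\le1$ and sufficient dimension, it raises the minimax risk from $\Theta(1/n)$ to $\Theta(\log n/n)$. Both competitors may output any vector in $\mathbb R^d$, so the loss comes from the $n$ linear equations alone. The same comparison can be made for any feature set and any norm on the target, which leads us to ask how much of the answer is specific to the two Euclidean balls.

**Can the price exceed a logarithm?** There are reasons to expect that it cannot. In binary classification, any consistent hypothesis from the class is within a factor $O(\log n)$ of the optimal rate. Bounds for real-valued classes contain more logarithms, but these can be artifacts of the analysis, as one of them proved to be in the $\ell_1$ geometry of restricted isometries (Burstein et al., 2026). An interpolator with unrestricted output is also hard to corner, since it may spread its weight over every direction the sample leaves free. Nevertheless, we show that the price can reach $(\log n)^{3/2-o(1)}$. Our targets have many scales, with the fine scales encoding the coarse ones. An unrestricted learner uses the code and pays for only one scale. An interpolator pays a logarithm at each of a constant fraction of the scales.

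**When is the price smaller?** For Euclidean targets and convex feature sets we give a complete answer. The price is determined by how well low-dimensional subspaces approximate the features. It stays bounded as soon as the approximation error in dimension $k$ decays like $1/\sqrt{\log k}$.

Our contributions are:

1. **A superlogarithmic price (§3):** In dimension at most $n^{1/4}$, there is a norm ball of targets for which the price has order $(\log n)^{3/2}/\sqrt{\log\log n}$. An entropy bound of Rudelson & Vershynin (2006) shows that the exponent can never exceed two.
2. **A sharp width law (§4):** For Euclidean targets we determine both minimax risks, up to universal constants, for every convex feature set and every sample size. The known law for the Euclidean ball is a special case.

## 2 Statistical setup

We write $\|\cdot\|$ for the Euclidean or operator norm, $B_2^d$ for the Euclidean unit ball, and $[m]=\{1,\dots,m\}$. Logarithms are natural. Unspecified constants are universal.

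**Problems and instances.** A *problem* is a pair $(\mathcal X,\mathcal W)$ known to the learner. The feature set $\mathcal X\subset\mathbb R^d$ is compact and contains $0$ and a nonzero vector. The target set $\mathcal W$ is the unit ball of a norm on $\mathbb R^d$. An *instance* consists of an unknown distribution $D$ on $\mathcal X$ and an unknown $w^*\in\mathcal W$. The sample consists of $n$ independent pairs $(x_i,y_i)$ with $x_i\sim D$ and $y_i=x_i^\top w^*$. The population risk is
$$F(w)=\tfrac12\,\mathbb E_{x\sim D}\big(x^\top(w-w^*)\big)^2 .$$

**Estimators and price.** Estimators are measurable, may be randomized, and take arbitrary values in $\mathbb R^d$. An estimator *interpolates* if $x_i^\top\widehat w=y_i$ for all $i$, almost surely on every instance. Let $\mathcal R_{\rm free}$ be the infimum over estimators of $\sup_{D,w^*}\mathbb EF(\widehat w)$, and let $\mathcal R_{\rm int}$ be the same infimum over interpolating estimators. The *price of interpolation* is $\mathcal R_{\rm int}/\mathcal R_{\rm free}$.

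## 3 A price beyond the logarithm

### 3.1 The separation and a universal ceiling

**Theorem 3.1 (Superlogarithmic price).** *There is a constant $J_0$ with the following property. For all integers $n\ge16$ and*
$$J_0\le J\le\tfrac1{10}\sqrt{\log n/\log\log n},$$
*there is a problem in dimension $d\le n^{1/4}$, with finite $\mathcal X\subset B_2^d$ and all responses in $[-1,1]$, such that*
$$\frac1{8n}\le\mathcal R_{\rm free}\le\frac{10}n,\qquad \mathcal R_{\rm int}=\Theta\Big(\frac{J\log n}{n}\Big).$$
*In particular, for all sufficiently large $n$, some problem has price $\Theta\big((\log n)^{3/2}/\sqrt{\log\log n}\big)$.*

**Proposition 3.2 (Universal ceiling).** *For every problem and every $n\ge16$,*
$$\mathcal R_{\rm int}\le C(\log n)^2(\log\log n)^2\,\mathcal R_{\rm free}.$$

### 3.2 The construction

Fix $n$ and $J$ as in Theorem 3.1. Choose a prime $Q\in[n^{1/10},2n^{1/10}]$, and put $M=J^{8J}$ and $N=MQ$. Since $J<Q$, we may regard $[J]$ as a set of nonzero elements of $\mathbb F_Q$.

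**Cells and gates.** There are $J$ levels, numbered $0,\dots,J-1$. An *address* of level $j$ is a string $\sigma\in([M]\times[J])^j$. A *cell* of level $j\ge1$ is a pair $(\sigma,c)$ with $c\in\mathbb F_Q$. Level zero has one cell $(\varnothing,0)$, the *root*. The cell $(\sigma,c)$ contains the $N$ *gates* $g=(\sigma,c,m,s)$, where $m\in[M]$ and $s\in\mathbb F_Q$. A gate of level $j<J-1$ is a *parent* of the $J$ cells
$$\mathrm{ch}_u(g)=\big(\sigma\cdot(m,u),\;c+us\big),\qquad u\in[J], \tag{3.1}$$
where the dot denotes concatenation. These cells are its *children*. A cell can have up to $Q$ parents.

The gates index the coordinates of $\mathbb R^d$. Since $\log J\le\frac12\log\log n$,
$$d\le(MJ)^JQ^2\le e^{9J^2\log J}\cdot4n^{1/5}\le4n^{0.245}\le n^{1/4}.$$

**Features.** Write $|g|$ for the level of $g$, and call $\varphi_g(w)=J^{|g|/2}w_g$ the *flow* of $w$ through $g$. For each cell $\nu$, define $b_\nu\in\mathbb R^d$ by
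$$b_\nu^\top w=\epsilon\Big(\sum_{g\in\nu}\varphi_g(w)-\sum_{g\text{ parent of }\nu}\varphi_g(w)\Big),$$
with $\epsilon>0$ small enough that $\|b_\nu\|_1\le1/n$ for all $\nu$. The set $\mathcal X$ consists of $0$, the basis vectors $\mathbf e_g$, and the vectors $b_\nu$.

**Targets.** A *tree* $T$ is formed by choosing one gate in the root, one gate in each child of that gate, and so on down to the last level. Put
$$v_T=\sum_{g\in T}J^{-|g|/2}\mathbf e_g,\qquad \mathcal W=\operatorname{conv}\big(B_2^d\cup\{\pm v_T:T\text{ a tree}\}\big).$$
Each level of $v_T$ has unit norm, and $\mathcal W\subset[-1,1]^d\cap\sqrt J\,B_2^d$. Every tree vector satisfies the *conservation equations*
$$\sum_{g\in\text{root}}\varphi_g=1,\qquad \sum_{g\in\nu}\varphi_g=\sum_{g\text{ parent of }\nu}\varphi_g\quad(\nu\ne\text{root}). \tag{3.2}$$

The *position* of a cell or gate is the string $t\in[J]^j$ of second entries of the pairs in its address. A tree has exactly one gate $T_t$ at each position. Write $w^{(j)}$ for the restriction of $w$ to level $j$, with $w^{(J)}=0$.

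**Lemma 3.3 (Fine agreement forces coarse agreement).** *If $\theta$ is a convex combination of $0$ and tree vectors, then $\|\theta^{(0)}\|\le1$ and*
$$\|\theta^{(j+1)}\|^2\le\|\theta^{(j)}\|^2+1/J\qquad(0\le j<J).$$

*Proof.* Two distinct affine functions $u\mapsto c+us$ agree at most once. By (3.1), if $T_t\ne T'_t$, then $T_{tu}=T'_{tu}$ for at most one $u$. The inner product $\langle v_T^{(j)},v_{T'}^{(j)}\rangle$ is the fraction of level-$j$ positions at which the trees agree. It therefore increases by at most $1/J$ from one level to the next. Expand $\|\theta^{(j+1)}\|^2$ bilinearly. The bound at level zero is the triangle inequality. □

**Remark 3.1 (Why an unrestricted learner pays once).** Reveal the labels from the finest level to the coarsest. The prediction error at a level is at most the resulting increase in the squared norm of the posterior mean on that level. By Lemma 3.3, the next level inherits all but $1/J$ of this squared norm. The errors therefore telescope to a constant, although the target can have squared norm $J$. Appendix A gives the proof.

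**Remark 3.2 (Why an interpolator pays repeatedly).** Give each gate probability of order $\log n/n$, except for a hidden set of gates that contains the target's tree and has probability zero. An interpolator must route a unit flow through unobserved gates, and we make sure that this takes squared norm $\Omega(J)$. We draw the hidden set from a prior with parity constraints. With constant probability, its posterior on the usable gates is uniform over an affine space over $\mathbb F_2$, and each usable gate is penalized with posterior probability exactly $1/2$. Appendix B gives the proof.

**Remark 3.3 (Where the exponent comes from).** A cell should offer an accidental route with probability only about $1/J$, so that the flow rarely splits. A gate needs routes through all $J$ of its children, so each cell needs $J^{\Theta(J)}$ unobserved gates. Over $J$ levels this uses dimension $\exp(\Theta(J^2\log J))$, which has to stay below $n$.

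## 4 The price for Euclidean targets

For $k\ge1$, define the Kolmogorov widths of the feature set by
$$\omega_k=\inf_{\dim V<k}\ \max_{x\in\mathcal X}\operatorname{dist}(x,V),$$
where $V$ ranges over linear subspaces. Thus $\omega_1=\max_{x\in\mathcal X}\|x\|$. Put $\Gamma_n=\max_{1\le k\le n}\omega_k^2\log(1+k)$.

**Theorem 4.1 (Sharp width law).** *Let $\mathcal W=B_2^d$ and let $\mathcal X$ be convex. For every $n\ge1$,*
$$\mathcal R_{\rm free}=\Theta(\omega_1^2/n),\qquad \mathcal R_{\rm int}=\Theta(\Gamma_n/n).$$
*The minimum-norm interpolator has risk $O(\Gamma_n/n)$ whether or not $\mathcal X$ is convex.*

For $\mathcal X=B_2^d$ we have $\Gamma_n=\log(1+\min\{n,d\})$, which recovers Theorem 3.1 of Anonymous (2026).

**Remark 4.1 (Why widths control the price).** A large $\omega_k$ supplies $k$ features, each far from the span of the others, and convexity supplies their average. These are the ingredients of the hidden-target instance of Anonymous (2026). Conversely, a small $\omega_k$ means that few sample points can have large ridge leverage. The dimension-free matrix inequality of van Handel (2018) converts this count into a risk bound. Appendix D gives both arguments.

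**Corollary 4.2 (Attainable exponents).** *For every fixed $0\le\alpha<3/2$ and all sufficiently large $n$, some problem has price $\Theta((\log n)^\alpha)$. This is false for every $\alpha>2$.*

*Proof.* For $\alpha\le1$, apply Theorem 4.1 to the ellipsoid in $\mathbb R^n$ with semi-axes $(\log(1+k))^{(\alpha-1)/2}$, which are also its widths. For $1<\alpha<3/2$, take $J=\lceil(\log n)^{\alpha-1}\rceil$ in Theorem 3.1. Proposition 3.2 gives the last statement. □

## 5 Related work

**The cost of consistency.** The closest work is Anonymous (2026). We take from it the minimax comparison and the idea of forcing weight onto unobserved coordinates through a shared constraint. Related coupon-collector arguments give logarithmic penalties for consistent or proper learners (Auer & Ortner, 2007; Bousquet et al., 2020; Høgsgaard et al., 2026). Far larger gaps occur for nonconvex classes in which one label can identify the target (Daniely & Shalev-Shwartz, 2014; Attias et al., 2023). Proposition 3.2 rules out that behavior for norm balls. To our knowledge, Theorem 3.1 is the first superlogarithmic separation for a convex class that applies to all linear interpolators.

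**Logarithms in uniform bounds.** The optimistic rates of Srebro et al. (2010) carry a factor $\log^3n$. For subsampled Fourier and Hadamard matrices, Burstein et al. (2026) removed one of the two sparsity logarithms of Haviv & Regev (2015). Theorem 3.1 shows that a single logarithm above the minimax rate is unattainable for general norms, even with the best choice of interpolator. Our upper bounds for interpolators are applications of results of Rudelson & Vershynin (2006) and van Handel (2018).

**Origins of the tools.** Our parity prior adapts the relation between random even subgraphs and the random-cluster model (Grimmett & Janson, 2009). The conservation equations encode AND and OR operations as a span program does (Karchmer & Wigderson, 1993), and (3.1) is a Reed–Solomon code of dimension two. The leave-one-out step follows Haussler et al. (1994).

## 6 Discussion and conclusion

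The price of interpolation depends on the geometry of the problem. For Euclidean targets it lies between a constant and $\log n$, and widths determine it for every convex feature set. For general norms its largest value lies between $(\log n)^{3/2-o(1)}$ and $(\log n)^{2+o(1)}$. We have not determined the exact exponent. Our separation is asymptotic and uses a nonconvex feature set, and we make no efficiency claim for its unrestricted estimator. It remains open whether a superlogarithmic price can occur when $\mathcal X$ is the full dual ball of $\mathcal W$.

## APPENDIX

**Proof guide.** Appendices A and B prove the two main estimates in Theorem 3.1, namely $\mathcal R_{\rm free}\le10/n$ and $\mathcal R_{\rm int}=\Omega(J\log n/n)$. Appendix C proves Proposition 3.2, and its inequality (C.1) gives $\mathcal R_{\rm free}\ge1/(8n)$. Appendix D proves Theorem 4.1. Its upper bound, applied with $\mathcal W\subset\sqrt J\,B_2^d$ and $\mathcal X\subset B_2^d$, gives the remaining estimate $\mathcal R_{\rm int}=O(J\log n/n)$.

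## A Learning without interpolation

Consider deterministic estimators that see only the features and the rounded labels $\tilde y_i=\lfloor ny_i\rfloor$, and that take values in $[-1,1]^d$. There are finitely many rounded samples $\tilde S$, so these estimators form a compact convex set. On each instance, the expected risk is a continuous convex function on this set. By the minimax theorem (Fan, 1953), it suffices to bound the Bayes risk under an arbitrary finitely supported prior on instances.

**Reduction to martingale increments.** Let $(x_{n+1},y_{n+1})$ be a test example from the same instance. Define
$$\widehat w_g=\mathbb E[w^*_g\mid\tilde S,\ x_{n+1}=\mathbf e_g],$$
with value zero if the conditioning event is null. The error on a feature $b_\nu$ is at most $2\|b_\nu\|_1\le2/n$. Let $r_i$ be $y_i$ minus its conditional mean given all $n+1$ features and the other $n$ rounded labels. By exchangeability,
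$$2\,\mathbb EF(\widehat w)\le\frac4{n^2}+\frac1{n+1}\sum_{i=1}^{n+1}\mathbb E\big[r_i^2\,\mathbf 1\{x_i\text{ is a gate}\}\big].$$

Let $\mathcal G_j$ be generated by all the features and by the rounded labels of the gates at levels at least $j$. Thus $\mathcal G_J\subset\dots\subset\mathcal G_0$. For a random vector $v$, put
$$\Delta_j(v)=\big(\mathbb E[v\mid\mathcal G_j]-\mathbb E[v\mid\mathcal G_{j+1}]\big)^{(j)}.$$

If $x_i$ also occurs at another index, then $|r_i|\le1/n$. Let $I$ be the event that $x_i$ is a gate of level $j$ that occurs only once. This event depends only on the features. On $I$, the predictor $\mathbb E[y_i\mid\mathcal G_{j+1}]$ does not use $\tilde y_i$, and $\mathcal G_j$ determines $y_i$ to within $1/n$. Optimality and orthogonality of conditional means give
$$\mathbb E[r_i^2\mathbf 1_I]\le\mathbb E\big[(y_i-\mathbb E[y_i\mid\mathcal G_{j+1}])^2\mathbf 1_I\big]\le\frac{\mathbb P(I)}{n^2}+\mathbb E\big[(x_i^\top\Delta_j(w^*))^2\mathbf 1_I\big].$$
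Gates that occur once are distinct coordinates. Summing over $i$ and $j$ yields
$$2\,\mathbb EF(\widehat w)\le\frac5{n^2}+\frac1{n+1}\sum_{j<J}\mathbb E\|\Delta_j(w^*)\|^2. \tag{A.1}$$

**Telescoping.** Write each target in the support of the prior as $w^*=v+\theta^+-\theta^-$, where $\|v\|\le1$ and $\theta^\pm$ are convex combinations of $0$ and tree vectors. Orthogonality of martingale increments gives $\sum_j\mathbb E\|\Delta_j(v)\|^2\le1$.

For $\theta\in\{\theta^+,\theta^-\}$, put $\theta_k=\mathbb E[\theta\mid\mathcal G_k]$. This is again a convex combination of $0$ and tree vectors, so Lemma 3.3 applies to it. Hence
$$\mathbb E\|\Delta_j(\theta)\|^2=\mathbb E\|\theta_j^{(j)}\|^2-\mathbb E\|\theta_{j+1}^{(j)}\|^2\le\mathbb E\|\theta_j^{(j)}\|^2-\mathbb E\|\theta_{j+1}^{(j+1)}\|^2+\frac1J .$$
The sum over $j<J$ is at most $2$. The sum in (A.1) is therefore at most $3(1+2+2)=15$, and $\mathbb EF(\widehat w)\le10/n$. □

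## B The lower bound for every interpolator

Throughout, $J_0$ is sufficiently large, and $o(1)$ denotes a quantity that tends to zero as $J\to\infty$, uniformly over admissible $n$.

### B.1 The parity prior

Set $\beta_0=1/N$ and $\beta_j=1/(JN)$ for $1\le j<J$. With $p_J=1$, define for $0\le j<J$
$$C_j^\pm=\frac{(1+\beta_j)^N\pm(1-\beta_j)^N}2,\qquad p_j=\frac{C_j^-}{C_j^+},\qquad q_j=\frac{\beta_j}{p_{j+1}^{\,J}}. \tag{B.1}$$
The numbers $C_j^+$ and $C_j^-$ are the sums of $\beta_j^{|A|}$ over the even and the odd subsets $A$ of a cell. They satisfy $1\le C_j^+\le\cosh(N\beta_j)$ and $N\beta_j\le C_j^-\le\sinh(N\beta_j)$. Consequently,
$$\frac1{2J}\le p_j\le\frac2J\quad(1\le j<J),\qquad \frac1n\le q_j\le\bar q:=\frac{(2J)^J}N\le\frac1Q\quad(0\le j<J). \tag{B.2}$$

Generate a set $Z$ of gates level by level. Call a cell *charged* if it is the root or has a parent in $Z$. Given the earlier levels, choose the sets $Z\cap\nu$ independently over the cells $\nu$ of level $j$:

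- If $\nu$ is charged, choose each odd subset $A$ with probability $\beta_j^{|A|}/C_j^-$.
- Otherwise, choose each even subset $A$ with probability $\beta_j^{|A|}/C_j^+$.

Every charged cell meets $Z$. Fix an ordering of the gates. For a root gate $g\in Z$, let $T(g)\subset Z$ be the tree that starts at $g$ and takes the first gate of $Z$ in each subsequent cell.

The instance indexed by $Z$ has target $v_{T(g)}$, where $g$ is the first root gate in $Z$. Its feature distribution assigns

- probability $\log(1/q_{|g|})/n$ to $\mathbf e_g$ for each $g\notin Z$,
- probability $\log n/n$ to each $b_\nu$,
- the remaining probability to $0$.

The nonzero features have total probability at most $2d\log n/n<1$. The label of $b_{\rm root}$ is $\epsilon$ and all other observed labels are zero, so the labels carry no information about $Z$. By (B.2),
$$F(w)\ge\frac{\log Q}{2n}\sum_{g\notin Z}w_g^2. \tag{B.3}$$

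**Poisson counts.** Replace the counts of the nonzero features by independent Poisson variables with the same means. Pad the sample with zero features to length $n$ and order it uniformly at random. By the usual coupling of a Bernoulli variable with a Poisson variable, this changes the sample law by at most $(2d\log n)^2/n=o(1)$ in total variation. If the total count exceeds $n$, let the estimator return the minimum-norm interpolator. Every other possible outcome has positive probability under the original law, so the estimator still interpolates almost surely. We work in this model until the last step.

Call a gate *open* if it is not observed. The set of open gates can be written as $U=Z\cup Y$, where $Y$ is independent of $Z$ and contains each gate $g$ independently with probability $q_{|g|}$. As a function of $Z$, the likelihood of the sample is proportional to
$$\mathbf 1\{Z\subset U\}\prod_{g\in Z}q_{|g|}^{-1}. \tag{B.4}$$
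With probability at least $1-d/n$, every $b_\nu$ is observed. An interpolator is then a *feasible flow*, meaning a vector supported on $U$ that satisfies (3.2).

### B.2 Rigidity of feasible flows

Distinct gates $(\sigma,c,m,s)$ and $(\sigma,c',m,s')$ *collide* if $c+us=c'+us'$ for some $u\in\{0,1,\dots,J\}$. A cell is *dirty* if one of its open gates collides with another open gate. Otherwise it is *clean*. Taking $u\ge1$ and $u=0$, respectively, gives two properties of a clean cell:

- **(P1)** Each of its open gates is the only open parent of each of that gate's children. If the gate is not in $Z$, these children are uncharged.
- **(P2)** The children of its open gates all have different addresses.

Define liveness from the last level upward. A gate is *live* if it is open and all its children are live. A cell is *live* if it is dirty or contains a live gate. By induction, every gate of $Z$ is live.

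**Lemma B.1.** *In a clean cell, a feasible flow vanishes on every gate that is not live.*

*Proof.* Use induction from the last level upward. The flow vanishes on gates that are not open. Suppose $g$ is an open gate of a clean cell and is not live. Then it has a child $\nu$ that is not live. This child is clean and has no live gate, so the flow vanishes on all its gates. By (3.2), the flows through the parents of $\nu$ sum to zero. By (P1), that sum is $\varphi_g$. □

Let $\mathcal H_j$ be generated by $Z$ and $Y$ on the levels before $j$. A child's address extends that of its parent, which gives a third property:

- **(P3)** Given $\mathcal H_j$, the restrictions of $(Z,Y)$ to the gates lying under different addresses of level $j$ are independent. Whether a cell is dirty or live depends only on the restriction under its own address.

Here a gate lies under $\sigma$ if its address equals or extends $\sigma$. Put $\delta=J^{-5J}$.

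**Lemma B.2.** *Given $\mathcal H_j$, a cell $\nu$ of level $j$ is dirty with probability at most $\delta$, and the conditional mean of $|Z\cap\nu|$ is at most $e$.*

*Proof.* For nonempty $A\subset\nu$, using $N\beta_j\le1$,
$$\mathbb P(A\subset Z\mid\mathcal H_j)\le\frac{\beta_j^{|A|}(1+\beta_j)^N}{\min\{C_j^+,C_j^-\}}\le\frac{e\,\beta_j^{|A|}}{N\beta_j}\le\frac e{N^{|A|}} .$$
This gives the bound on the mean. It also shows that two distinct gates of level $j$, in the same cell or not, are both open with conditional probability at most $(e/N+\bar q)^2\le4\bar q^2$. Each gate collides with at most $(J+1)Q$ others. The probability that $\nu$ is dirty is therefore at most
$$4(J+1)NQ\bar q^2=4(J+1)(2J)^{2J}/M\le\delta.\qquad\square$$

Define $\eta_J=0$ and $\eta_j=2J\delta+4J\eta_{j+1}$ for $1\le j<J$. Put $\ell_j=(1+\eta_j)p_j$. Then $\eta_j\le(4J)^J\delta\le1/J$, so $\ell_j\le1$ and
$$q_j\ell_{j+1}^{\,J}=\beta_j(1+\eta_{j+1})^J\le e\beta_j\qquad(0\le j<J). \tag{B.5}$$

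**Lemma B.3.** *Given $\mathcal H_j$, an uncharged cell of level $j\ge1$ is live with probability at most $\ell_j$.*

*Proof.* Use backward induction on $j$. Condition on $\mathcal H_{j+1}$, and suppose the cell $\nu$ is clean and disjoint from $Z$. By (P1)–(P3) and the induction hypothesis, its open gates are live independently, each with probability at most $\ell_{j+1}^{\,J}$. This also holds at the last level, where $\ell_J=1$. Averaging over $Y\cap\nu$ and $Z\cap\nu$ gives
$$\mathbb P(\nu\text{ is live}\mid\mathcal H_j)\le\delta+1-\frac{(1-q_j\ell_{j+1}^{\,J})^N}{C_j^+}.$$
Since $(1-\beta_j)^N=C_j^+-C_j^-$, we have $1-(1-\beta_j)^N/C_j^+=p_j$. The function $z\mapsto(1-z)^N$ is $N$-Lipschitz on $[0,1]$. The right side is therefore at most
$$p_j+\delta+N\beta_j\big((1+\eta_{j+1})^J-1\big)\le p_j+\delta+2\eta_{j+1}\le p_j(1+\eta_j),$$
where the last step uses $p_j\ge1/(2J)$. □

### B.3 An exactly uniform posterior

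The *core* is the smallest set of cells that contains the root and contains the children of every live gate in its cells. Let $K$ be the set of live gates in core cells. Both are determined by $U$.

**Lemma B.4.** *With probability $1-o(1)$, every core cell is clean.*

*Proof.* Call a cell *tainted* if it is dirty or has a live gate with a tainted child. This too depends only on the restriction under the cell's address. Let $\tau_j$ be the largest conditional probability, given $\mathcal H_j$, that a cell of level $j$ is tainted. Then $\tau_{J-1}\le\delta$.

A clean tainted cell has an open gate with one tainted child and $J-1$ other live children. Take a union bound over the gate and the child, separating gates inside and outside $Z$. By (P1)–(P3), Lemmas B.2 and B.3, (B.2) and (B.5),
$$\tau_j\le\delta+J\big(e+Nq_j\ell_{j+1}^{\,J-1}\big)\tau_{j+1}\le\delta+J(e+2eJ)\tau_{j+1}\le\delta+9J^2\tau_{j+1}.$$
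Thus $\tau_0\le(9J^2)^J\delta=o(1)$. The core contains a dirty cell only if the root is tainted. □

**Lemma B.5.** *Suppose every core cell is clean and the root has at least two live gates. Then each $g\in K$ belongs to $Z$ with posterior probability exactly $1/2$.*

*Proof.* The posterior is supported on sets of live gates. By (B.4), it is proportional to a product with one factor per cell. Each factor depends only on the cell's intersection with $Z$ and on whether the cell is charged.

By (P1), every core cell other than the root has a unique open parent, and this parent lies in $K$. A cell outside the core has no gate and no parent in $K$. Hence the core factors depend only on $Z\cap K$, and the other factors depend only on $Z\setminus K$.

The product of the core factors is nonzero exactly when, modulo two,
$$|Z\cap\text{root}|\equiv1,\qquad |Z\cap\nu|\equiv\mathbf 1\{\text{the open parent of }\nu\text{ is in }Z\} \tag{B.6}$$
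for all other core cells $\nu$. A gate of $Z\cap K$ at level $j$ contributes the factor $\beta_j/q_j$. If $j<J-1$, it also changes the normalizer of each of its $J$ children from $C_{j+1}^+$ to $C_{j+1}^-$. In both cases its total contribution is
$$(\beta_j/q_j)\,p_{j+1}^{-J}=1$$
by (B.1). Therefore the posterior of $Z\cap K$ is uniform on the solutions of (B.6).

Every core cell is live and clean, so it contains a live gate. Thus $g$ lies in some tree $T\subset K$. Another live root gate starts a tree $T'\subset K$, which is disjoint from $T$ because open parents are unique. Symmetric difference with $T\cup T'$ is an involution on the solutions of (B.6), and it switches the membership of $g$. □

### B.4 Feasible flows have large norm

Put $h=\lfloor J/10^4\rfloor$. Let $\mathcal E$ be the event that all $b_\nu$ are observed, the hypotheses of Lemma B.5 hold, and every feasible flow satisfies $\sum_{g\in K}w_g^2\ge h/6$. This event is determined by the sample.

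**Lemma B.6.** $\mathbb P(\mathcal E)\ge1/200$.

*Proof.* Let $\mathcal A$ be the event that the root is clean, contains exactly three gates of $Z$, and has no other live gate. Conditioning on $\mathcal H_1$ as in Lemma B.3 and using (B.5),
$$\mathbb P(\mathcal A)\ge\binom N3\frac{N^{-3}}{C_0^-}\Big(1-\frac eN\Big)^N-\delta=\frac{e^{-e}}{6\sinh1}-o(1)\ge\frac1{120}.$$

Call a cell *simple* if it is clean and has exactly one live gate. A charged cell of level $j\ge1$ can fail to be simple in three ways: it is dirty, it has at least three gates of $Z$, or it is clean and has a live gate outside $Z$. Given $\mathcal H_j$, these have total probability at most
$$\delta+\Big(1-\frac{1/J}{\sinh(1/J)}\Big)+Nq_j\ell_{j+1}^{\,J}\le\delta+\frac1{J^2}+\frac eJ\le\frac3J .$$

For a root gate $g\in Z$, the cell that $T(g)$ visits at a given position of level $j$ is charged and is determined by $\mathcal H_j$. Call a position *good for $g$* if all cells of $T(g)$ on the path from level one to that position are simple. Let $f(g)$ be the fraction of positions at level $h$ that are not good for $g$. A union bound and Lemma B.2 give
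$$\mathbb E\sum_{g\in Z\cap\text{root}}f(g)\le\frac{3eh}J .$$
By Markov's inequality, all these fractions are at most $1/2$, except with probability $6e/10^4$.

Suppose this holds together with $\mathcal A$, and let $w$ be feasible. By Lemma B.1, the flows through the three live root gates $g_1,g_2,g_3$ sum to one. By (P1), (3.2) and Lemma B.1, the gate of $T(g_i)$ at each good position carries flow exactly $\varphi_{g_i}$. At each level $1\le j\le h$, at least $J^j/2$ positions are good for $g_i$. The three trees lie in $K$ and are disjoint by (P2). Hence
$$\sum_{g\in K}w_g^2\ge\sum_{i=1}^3\sum_{j=1}^h\frac{J^j}2\,J^{-j}\varphi_{g_i}^2=\frac h2\sum_{i=1}^3\varphi_{g_i}^2\ge\frac h6 .$$
With Lemma B.4, this gives $\mathbb P(\mathcal E)\ge1/120-6e/10^4-o(1)\ge1/200$. □

**Completion of the proof.** Fix an interpolating estimator. Condition on its randomness and on a sample in $\mathcal E$, and put $\Sigma=\sum_{g\in K}\widehat w_g^2\ge h/6$. By Lemma B.5, the variable $\sum_{g\in K\setminus Z}\widehat w_g^2\in[0,\Sigma]$ has conditional mean $\Sigma/2$. It is therefore at least $\Sigma/4$ with conditional probability at least $1/3$. By (B.3),
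$$\mathbb P\Big\{F(\widehat w)\ge\frac{h\log Q}{48n}\Big\}\ge\frac1{600}.$$
Returning to $n$ independent examples changes this probability by $o(1)$. The risk averaged over the prior is thus $\Omega(J\log n/n)$, and so is the risk on at least one fixed instance. □

## C The universal ceiling

Rescale so that $\max_{x\in\mathcal X,\,w\in\mathcal W}|x^\top w|=1$. This normalization already holds in Theorem 3.1. Let $\mathcal F=\{x\mapsto x^\top w:w\in\mathcal W\}$ and $r=\mathcal R_{\rm free}$.

A set is *$\gamma$-shattered* if there is a level function $a$ such that, for every subset, some $f\in\mathcal F$ satisfies $f\ge a+\gamma$ on that subset and $f\le a$ on the rest. Let $v(\gamma)$ be the largest size of a $\gamma$-shattered subset of $\mathcal X$.

**Shattering bounds the unrestricted risk.** By convexity, the restriction of $\mathcal F$ to a $\gamma$-shattered set contains a cube of side $\gamma$. By symmetry and convexity, it contains the centered cube. Give each of $\min\{v(\gamma),n\}$ shattered points probability $1/(2n)$, put the remaining mass on $0$, and draw independent uniform labels $\pm\gamma/2$. Each point is unobserved with probability at least $1/2$, and its label then has posterior variance $\gamma^2/4$. Since $v(2)\ge1$, we obtain
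$$r\ge\frac{\gamma^2\min\{v(\gamma),n\}}{32n},\qquad r\ge\frac1{8n}. \tag{C.1}$$

**Entropy.** We use inequality (1.4) of Rudelson & Vershynin (2006). Consider a class bounded by one on $m$ points, and let $0<\varepsilon<1$ and $0<\gamma<1/2$. If its shattering dimension at scale $c\varepsilon\gamma$ is $v\ge1$, then it has a $\gamma$-net in the supremum norm of logarithmic size at most
$$Cv\log\big(m/(v\gamma)\big)\log^\varepsilon(2m/v).$$
If $v=0$, one function suffices.

Take $m=2n$, $\varepsilon=1/\log\log n$ and $1/(2\sqrt n)\le\gamma\le1/4$. Let $\mathcal N_\gamma$ be the largest $\gamma$-covering number of $\mathcal F$ over all choices of $2n$ points. If $(c\varepsilon\gamma)^2>32r$, then (C.1) gives $v(c\varepsilon\gamma)\le32nr/(c\varepsilon\gamma)^2$, and so
$$\log\mathcal N_\gamma\le\frac{Cnr\log n}{\varepsilon^2\gamma^2}. \tag{C.2}$$

**Risk of an interpolator.** Let $\widehat w$ be the interpolator in $\mathcal W$ of least Euclidean norm. The function $f(x)=x^\top(\widehat w-w^*)/2$ belongs to $\mathcal F$ and vanishes on the sample.

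Suppose $D\{|f|>2\gamma\}>\alpha\ge8/n$. With probability at least $1/2$, an independent second sample of size $n$ contains at least $n\alpha/2$ points with $|f|>2\gamma$. Some element of a $\gamma$-net on the double sample then exceeds $\gamma$ in absolute value at $n\alpha/2$ or more indices, all in the second half. Randomly swapping corresponding points of the two samples shows that
$$\mathbb P\big\{D\{|f|>2\gamma\}>\alpha\big\}\le2\,\mathcal N_\gamma\,2^{-n\alpha/2}.$$
Integrating over $\alpha$ and using (C.1) and (C.2) gives
$$\gamma^2\,\mathbb E\,D\{|f|>2\gamma\}\le Cr\varepsilon^{-2}\log n .$$
This bound holds trivially when $(c\varepsilon\gamma)^2\le32r$. Finally,
$$f^2\le\frac4n+16\sum_\gamma\gamma^2\,\mathbf 1\{|f|>2\gamma\},$$
where the sum runs over the $O(\log n)$ powers of two in $[1/(2\sqrt n),1/4]$. Taking expectations proves Proposition 3.2. □

## D The width law

### D.1 The unrestricted risk

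The bound $\mathcal R_{\rm free}\ge\omega_1^2/(8n)$ is (C.1) after rescaling. For the upper bound, start at $w_1=0$ and set $w_{i+1}=w_i-\omega_1^{-2}(x_i^\top w_i-y_i)x_i$. Then
$$\|w_{i+1}-w^*\|^2\le\|w_i-w^*\|^2-\omega_1^{-2}(x_i^\top w_i-y_i)^2 .$$
Since $x_i$ is independent of $w_i$, summing gives $\sum_{i\le n}\mathbb EF(w_i)\le\omega_1^2/2$. The average of $w_1,\dots,w_n$ has expected risk at most $\omega_1^2/(2n)$.

### D.2 The minimum-norm interpolator

Theorem 7.1 of van Handel (2018) gives, for vectors $z_1,\dots,z_n$ and independent standard Gaussians $g_i$,
$$\mathbb E\Big\|\sum_ig_iz_iz_i^\top\Big\|\le C\Big\|\sum_iz_iz_i^\top\Big\|^{1/2}\max_i\|z_i\|\sqrt{\log(1+i)}. \tag{D.1}$$
By Jensen's inequality, the same bound holds for independent uniform signs $s_i$. By the Kahane–Khintchine inequality, it then holds for the $L^4$ norm in place of the expectation.

The error $\zeta=\widehat w-w^*$ of the minimum-norm interpolator satisfies $\|\zeta\|\le1$ and $x_i^\top\zeta=0$ for all $i$. Draw an independent sample $x_1',\dots,x_n'$ and put $\xi=\sum_i(x_i'^\top\zeta)^2$, so that $\mathbb E\xi=2n\,\mathbb EF(\widehat w)$.

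Fix $L\ge\Gamma_n$ and put $\eta=\Gamma_n/L$. Define
$$A=LI+\sum_i(x_ix_i^\top+x_i'x_i'^\top),\qquad z_i=A^{-1/2}x_i,\qquad z_i'=A^{-1/2}x_i'.$$
If $\xi\ge L$, then $\zeta^\top A\zeta\le2\xi$, and hence $\|\sum_i(z_i'z_i'^\top-z_iz_i^\top)\|\ge1/2$. Swapping $x_i$ with $x_i'$ leaves $A$ unchanged. By symmetry and the triangle inequality,
$$\mathbb P(\xi\ge L)\le2\,\mathbb P\Big\{\Big\|\sum_is_iz_iz_i^\top\Big\|\ge\frac14\Big\}. \tag{D.2}$$

Condition on both samples and order the $z_i$ by decreasing norm. For $k\le n$, let $V$ attain the width $\omega_k$, and let $P$ be the orthogonal projector onto $A^{-1/2}V$. Then $\|(I-P)z_i\|^2\le\omega_k^2/L$. Since $\sum_iz_iz_i^\top\preceq I$, we also have $\sum_i\|Pz_i\|^2\le k-1$. Averaging over the first $i$ vectors gives
$$\|z_i\|^2\le\frac{\eta}{\log(1+k)}+\frac{k-1}i .$$

Take $k=\lceil\eta\sqrt i\,\rceil$. Then $(k-1)/i\le\eta/\sqrt i$ and $\log(1+i)\le2\log(1+k)+2\log(1/\eta)$. It follows that
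$$\max_i\|z_i\|^2\log(1+i)\le C\eta\log(e/\eta).$$
By (D.1), (D.2) and Markov's inequality for the fourth moment, $\mathbb P(\xi\ge L)\le C\eta^2\log^2(e/\eta)$. Integrating over $L\ge\Gamma_n$ gives $\mathbb E\xi\le C\Gamma_n$. This argument does not use convexity of $\mathcal X$.

### D.3 The lower bound

We embed the hidden-target instance of Anonymous (2026, Appendix L.4) in $\mathcal X$. Let $2\le m\le\sqrt n$, and suppose $\omega:=\omega_{m+1}>0$. Choose $a_0,\dots,a_m\in\mathcal X$ spanning a parallelepiped of maximal volume. Each $a_i$ maximizes, over $\mathcal X$, the distance to the span of the other $m$ vectors, so that distance is at least $\omega$. Hence there are targets $w_i\in B_2^d$ with $a_j^\top w_i=\omega\,\mathbf 1\{i=j\}$. By convexity, the average $b$ of the $a_j$ lies in $\mathcal X$.

Put $p=1-m^{-1/n}$, so that $p\ge\log m/(2n)$ and $mp\le1/2$. Instance $i$ has target $w_i$. It gives probability $p$ to each $a_j$ with $j\ne i$, and the remaining probability to $b$. Draw $i$ uniformly.

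The number of unobserved $a_j$ with $j\ne i$ has mean one. Its second moment is at most two, because $(1-2p)^n\le(1-p)^{2n}$. It therefore lies in $\{1,2,3\}$ with probability at least $1/2-1/8$. The feature $b$ is unobserved with probability at most $2^{-n}\le1/8$. So, with probability at least $1/4$, the feature $b$ is observed and the set $U$ of unobserved indices satisfies $2\le|U|\le4$.

On this event the posterior of $i$ is uniform on $U$, and every interpolator satisfies $\sum_{j\in U}a_j^\top\widehat w=\omega$. Its posterior risk is at least
$$\frac p2\Big(1-\frac1{|U|}\Big)\sum_{j\in U}(a_j^\top\widehat w)^2\ge\frac{p\,\omega^2}{16}.$$
Thus $\mathcal R_{\rm int}\ge\omega_{m+1}^2\log m/(128n)$.

For $4\le k\le n$, take $m=\lfloor\sqrt k\rfloor$. Then $\omega_{m+1}\ge\omega_k$ and $\log m\ge c\log(1+k)$. For $k\le3$, use $\mathcal R_{\rm int}\ge\mathcal R_{\rm free}\ge\omega_1^2/(8n)$. Together these give $\mathcal R_{\rm int}\ge c\,\Gamma_n/n$, which completes the proof of Theorem 4.1. □
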